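# PODA: DECENTRALIZED OPTIMIZATION AGAINST A DATA-LIMITED BYZANTINE MAJORITY VIA PROOF OF DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local-loss evaluation lets an honest node withstand a Byzantine majority, but its known worst-case error floor under heterogeneity is that of training alone. We show that the same evaluation can test how much data the adversary has, and that this amount can replace the number of Byzantine nodes in the guarantees. Each honest node holds a *credential*, such as its initial gradient, equal to a common mean plus independent concentrated noise of known scale and effective dimension $r$. The adversary controls any number of the $N$ nodes. It predicts the mean no better than $b\ge1$ honest nodes could, sends its first messages without seeing the honest ones, and is omniscient afterwards. We propose Proof-of-Data Admission (PODA), a one-round procedure that does not know $b$. If $b$ is at most a small constant times both $r/\log N$ and the honest degree, each honest node misclassifies only $O(b)$ neighbors. This rule takes exponential time, and a polynomial-time rule covers $b\lesssim\sqrt{r/\log N}$. For smooth nonconvex objectives with heterogeneity $\delta$, on honest graphs with edge expansion $\phi\gtrsim b$, we obtain vanishing disagreement and a stationarity floor $O(\delta^2b^2/\phi^2)$. Lower bounds match on complete graphs with $h$ honest nodes, $N\ge h^2$, $b\ge2$, and isotropic Gaussian credentials in $\mathbb R^d$. There the optimal floor is $\Theta(\delta^2\min\{1,b/h\}^2)$ below a threshold $b\asymp d/\log N$ and $\Theta(\delta^2)$ above it. For Gaussian credentials of higher dimension and mutually adjacent honest nodes, the adversary may even read every message as it is sent.

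## 1 INTRODUCTION

Byzantine-robust learning usually measures an adversary by the number of nodes it controls (Lamport et al., 1982). In an open network this number is hard to bound, because one participant can appear under many identities (Douceur, 2002). Training data is harder to acquire than identities. We ask whether an honest majority of data can do the work of an honest majority of nodes.

### 1.1 MOTIVATION AND RELATED WORK

Filtering and clipping methods need few Byzantine neighbors relative to the connectivity of the honest graph (He et al., 2023; Wu et al., 2023; Gaucher et al., 2025). Zhang et al. (2026) identify and remove Byzantine nodes, assuming homogeneous honest data and an honest majority. Semi-verified learning uses a small trusted sample to tolerate a Byzantine majority, with errors that grow as the honest fraction shrinks (Charikar et al., 2017; Zhao & Wan, 2023).

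Our starting point is LASA (Anonymous, 2026), which follows Li et al. (2020) in scoring received models by the receiver's own loss. Its *aggregation budgets* limit the increase in local loss and give a stationarity bound for convex objectives without an honest majority. The floor in that bound has order $\delta^2$, where $\delta$ is the gradient heterogeneity. Self-only training has the same floor, and the improvement proved for LASA depends on a condition on the realized trajectory. Against an omniscient majority, a standard indistinguishability argument rules out a smaller floor (cf. Karimireddy et al., 2022). Progress therefore needs some limit on the adversary, and local-loss evaluation suggests one: a model with low loss is hard to produce without data.

Three earlier ideas are close to ours. FoolsGold penalizes clients whose updates are unusually similar (Fung et al., 2018), and our polynomial-time rule is a calibrated relative of it. There, similarity is a premise about the attack, which an adaptive adversary may violate (Tertulino et al., 2026). We prove that a data-limited adversary cannot avoid it. The influence limiter grants reputation for reductions in prediction loss and bounds the damage from fake raters (Resnick & Sami, 2007), but does not bound their number. Finally, Axelrod et al. (2020) show that $b$ Gaussian samples can be amplified to only $b+O(b/\sqrt d)$ against a verifier who knows the distribution. Our verifier has one sample, and must separate real samples from possibly exponentially many forgeries. The question we study is the following.

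*When Byzantine identities are free, how much data must the adversary hold to prevent honest nodes from optimizing their global objective?*

### 1.2 OUR CONTRIBUTIONS

All results use the credential model of Section 2. Unless stated otherwise, the first round is sealed: Byzantine messages in that round cannot depend on the honest ones.

- We introduce *data budgets* and the admission procedure PODA. Against budget $b\ge1$, its softmax rule misclassifies at most $4b$ neighbors per node when $b\lesssim r/\log N$ and $b\lesssim$ the honest degree. Its polynomial-time pairwise rule keeps every honest neighbor and admits $(1+o(1))b$ Byzantine ones when $b\ll\sqrt{r/\log N}$.
- For smooth nonconvex objectives and honest edge expansion $\phi\gtrsim b$, admission lowers the floor from $O(\delta^2)$ to $O(\delta^2b^2/\phi^2)$ and makes model disagreement vanish. The number of Byzantine nodes enters only through $\log N$.
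- For isotropic Gaussian credentials on complete graphs with $N\ge h^2$ and $b\ge2$, we show that the floor and the threshold $d/\log N$ are both optimal up to constants, over all protocols.
- With two Gaussian credentials per node, mutually adjacent honest nodes, and $r\gtrsim(b+h)^4\log N$, the pairwise rule needs neither a sealed round nor cryptography.

**Paper organization.** Section 2 defines data budgets. Section 3 analyzes optimization after admission. Section 4 presents PODA, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 DATA BUDGETS FOR DECENTRALIZED SGD

A fixed undirected graph has at most $N$ nodes, divided into an honest set $\mathcal H$ and a Byzantine set $\mathcal B$, with $h=|\mathcal H|\ge2$. Node $i$ has neighbor set $\mathcal S_i$, which excludes $i$. Put $\mathcal H_i=\mathcal S_i\cap\mathcal H$ and $h_i=|\mathcal H_i|$. Communication is synchronous, and a receiver knows which neighbor sent each message. Honest nodes have objectives $f_i:\mathbb R^D\to\mathbb R$ and seek a stationary point of
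$$F(x)=\frac1h\sum_{i\in\mathcal H}f_i(x).$$

Each honest node also computes from its data a **credential** $c_i=\theta+\xi_i\in\mathbb R^d$, where $\theta$ is an unknown population mean. The main example is the gradient at the common initial model, but any statistic may be used. The random variable $Y$ contains everything the adversary knows initially, including its coins.

**Assumption 1 (Credentials).** *Given $(\theta,Y)$, the vectors $\xi_i$, $i\in\mathcal H$, are independent. There are known $v,\nu>0$ such that, conditionally on $(\theta,Y)$, for all $a\in\mathbb R^d$, nonempty $U\subseteq\mathcal H$, and $t\ge1$,*
$$\mathbb E\,e^{\langle a,\xi_i\rangle}\le e^{\nu\|a\|^2/2},\qquad 
\Pr\left(\left|\frac{\|\sum_{j\in U}\xi_j\|}{\sqrt{|U|}}-\sqrt v\right|>3\sqrt{\nu t}\right)\le2e^{-t}.\tag{2.1}$$

We call $r=v/\nu$ the **effective dimension**. Gaussian noise $\mathcal N(0,\Sigma)$ satisfies (2.1) with $v=\operatorname{tr}\Sigma$ and $\nu=\|\Sigma\|$. Indeed, the normalized norm in (2.1) has second moment $v$ and is sub-Gaussian about its mean with variance proxy $\nu$ (Boucheron et al., 2013). The same argument covers centered noise satisfying a log-Sobolev inequality. The noise may include both sampling error and random differences between nodes.

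An average of $k$ honest credentials misses $\theta$ by about $\sqrt{v/k}$. We measure the adversary on this scale.

**Definition 1 (Data budget).** The information $Y$ has **data budget** $b>0$ if every function $a$ and every $t\ge1$ satisfy
$$\Pr\left(\|a(Y)-\theta\|<\frac{\sqrt v-3\sqrt{\nu t}}{\sqrt b}\right)\le e^{-t}.\tag{2.2}$$

If $\theta$ given $Y$ is Gaussian with covariance $\Sigma/b$, the same concentration argument gives (2.2). For example, a prior $\mathcal N(0,\Sigma)$ and $k$ genuine credentials give budget $k+1$. Thus prior knowledge and data of corrupted participants both count toward $b$. Budget $b$ implies every larger budget. The adversary's computation is unrestricted, and honest nodes need neither $b$ nor the law of $\theta$.

In the first round, node $i$ receives $c_{ij}$ from each $j\in\mathcal S_i$, with $c_{ij}=c_j$ for honest $j$. A missing message is read as zero. The round is **sealed** if the Byzantine vectors $c_{ij}$ are functions of $Y$. They may differ between receivers. After this round, the adversary may learn all honest data and states.

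Credentials are scored with
$$\ell_i(z)=\|z-c_i\|^2.$$
For $c_i=\nabla f_i(x^0)$, this is the excess local loss of LASA applied to the quadratic model $f_i(x^0)+\langle c_i,x-x^0\rangle+\|x-x^0\|^2/(2\gamma)$. In that model, the candidate $x^0-\gamma z$ exceeds the self-candidate by $\gamma\ell_i(z)/2$.

**Notation.** For a failure probability $p\in(0,1)$, set
$$\Lambda=\log(10N^3/p),\qquad\varepsilon=\sqrt{\Lambda/r}.$$
At a fixed receiver $i$, write $z_U=|U|^{-1}\sum_{j\in U}c_{ij}$. Let $\operatorname{sgn}(x)=x/\|x\|$, with $\operatorname{sgn}(0)=0$. The letters $c,C$ without subscripts denote positive absolute constants.

## 3 CONVERGENCE ANALYSIS WITH ADMISSION SETS

Suppose each honest node has chosen an admission set $\mathcal A_i\subseteq\mathcal S_i$. We say these sets have **defect** $q$ if $|\mathcal A_i\triangle\mathcal H_i|\le q$ for every honest $i$. Starting from a common $x^0$, the nodes run
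$$x_i^{t+1}=x_i^t-\gamma\Big(g_i^t+\lambda\sum_{j\in\mathcal A_i}\operatorname{sgn}(x_i^t-x_{ij}^t)\Big),\tag{3.1}$$
where $x_{ij}^t$ is the model received from $j$. This is the total-variation method of Ben-Ameur et al. (2016) and Peng et al. (2021), with the Euclidean norm. The following assumptions concern the realized objectives and do not involve the credentials.

**Assumption 2 (Stochastic gradients).** *Given the history, $g_i^t$ has mean $\nabla f_i(x_i^t)$ and variance at most $\sigma^2$.*

**Assumption 3 (Smoothness and heterogeneity).** *Each $\nabla f_i$ is $L$-Lipschitz, $F^\star=\inf F$ is finite, and for some $\delta>0$ we have $\|\nabla f_i(x)-\nabla F(x)\|\le\delta$ for all $x$ and honest $i$.*

**Assumption 4 (Honest expansion).** *For some $\phi>0$, every $U\subseteq\mathcal H$ with $|U|\le h/2$ has at least $\phi|U|$ edges to $\mathcal H\setminus U$.*

Assumption 3 corresponds to $\delta_2=0$ in Anonymous (2026), without convexity. Assumption 4 implies $h_i\ge\phi$. A complete honest graph allows $\phi=h/2$.

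**Theorem 3.1.** *Suppose that Assumptions 2–4 hold and the admission sets have defect $q\le\phi/4$. Choose*
$$\lambda=\frac{12\delta}{\phi},\qquad V\ge2h\big((5\delta+\lambda h)^2+\sigma^2\big),\qquad\gamma=\frac{\delta}{L}\sqrt{\frac{p}{VT}}.$$
*Let $R$ be independent and uniform on $\{0,\dots,T-1\}$, and let $\bar x^t$ be the honest average. There is an event $\mathcal E$ of probability at least $1-p$ such that, for every honest $i$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla F(x_i^R)\|^2\big]\le\frac{4(F(x^0)-F^\star)}{\gamma T}+5LV\gamma+\frac{576\,\delta^2q^2}{\phi^2},\tag{3.2}$$
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\in\mathcal H}\|x_j^R-\bar x^R\|^2\Big]\le\frac{V\gamma}{2L}.\tag{3.3}$$

Apart from the last term of (3.2), all terms are $O(T^{-1/2})$. The remaining task is to make $q$ small when almost all neighbors may be Byzantine.

## 4 PODA: PROOF-OF-DATA ADMISSION

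The adversary's best guess of $\theta$ has squared error about $v/b$. It can add noise to this guess to make each forgery look plausible, but it cannot remove the shared error. Averages of $s$ forgeries therefore stall at squared error $v/b$, whereas honest averages reach $v/s$. PODA looks for this difference. The difficulty is that the receiver does not know $\theta$, and its own estimate has the much larger squared error $v$.

**The pairwise rule.** Node $i$ evaluates its loss at candidates and their midpoints to obtain
$$Q_{jk}=2\ell_i\Big(\frac{c_{ij}+c_{ik}}2\Big)-\frac{\ell_i(c_{ij})+\ell_i(c_{ik})}2-v=\langle c_{ij}-c_i,\,c_{ik}-c_i\rangle-v.$$
It scans its neighbors in a fixed order. It admits $j$ if
$$Q_{jj}\le(1+20\varepsilon)v\quad\text{and}\quad Q_{jk}\le20\varepsilon v\ \text{ for every previously admitted }k.\tag{4.1}$$
This takes $O(|\mathcal S_i|^2d)$ operations.

**Theorem 4.1.** *Suppose that Assumption 1 holds, the first round is sealed, and the adversary has budget $b$ with $\varepsilon(b+1)\le1/100$. With probability at least $1-p$, the pairwise rule gives, for every honest $i$,*
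$$\mathcal H_i\subseteq\mathcal A_i,\qquad|\mathcal A_i\cap\mathcal B|\le b+100\,\varepsilon(b+1)^2.$$

For integer $b$ and $r>10^4(b+1)^4\Lambda$, the bound is $b$. Every method designed for $b$ Byzantine neighbors per node, such as that of Gaucher et al. (2025), then applies unchanged. The leading constant cannot be improved, since an adversary with genuine credentials can imitate that many honest nodes. If $b\le1/2$ and $\varepsilon\le1/500$, no Byzantine node is admitted and the floor in (3.2) is zero.

**The softmax rule.** Pairwise tests need $r\gtrsim b^2\Lambda$. To reach $r\gtrsim b\Lambda$, node $i$ first estimates $\theta$ and then tests all subsets. Minimizing $\ell_i$ directly over subset averages would overfit $c_i$. We instead let the neighbors reweight the subsets and use $c_i$ only at the end.

Number the neighbors $1,\dots,m$. Put $\tau=1/(4\nu)$ and $\ell_j(z)=\|z-c_{ij}\|^2$ for each neighbor $j$. The symbol $\ell_i$ still denotes the receiver's own loss.

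1. For each cut $s<m$, let $\pi_{s,s+1}(U)\propto N^{-|U|}$ on nonempty $U\subseteq\{1,\dots,s\}$. For $j=s+1,\dots,m$, update
$$\pi_{s,j+1}(U)=\pi_{s,j}(U)\left(1-\frac1N+\frac1N\cdot\frac{e^{-\tau\ell_j(z_U)}}{\sum_{W}\pi_{s,j}(W)e^{-\tau\ell_j(z_W)}}\right).\tag{4.2}$$
2. Let $\bar\pi$ be the average of $\pi_{s,j}$ over $1\le s<j\le m$. Form the local-loss softmax average
$$\hat\theta=\frac{\sum_U\bar\pi(U)e^{-\tau\ell_i(z_U)}z_U}{\sum_U\bar\pi(U)e^{-\tau\ell_i(z_U)}}.\tag{4.3}$$
3. Admit a largest set $A\subseteq\mathcal S_i$ such that
$$\|z_U-\hat\theta\|\le\sqrt v\left(\frac1{\sqrt{|U|}}+\frac6{\sqrt{|A|}}+23\varepsilon\right)\quad\text{for all nonempty }U\subseteq A.\tag{4.4}$$

Update (4.2) is predictive recursion (Newton, 2002), also called Soft-Bayes (Orseau et al., 2017). We use it because all Byzantine steps together can shrink the weight of a subset by at most a factor $e$. Our analysis of (4.3) uses the usual exponential-moment method for Gibbs estimators (Catoni, 2004). Test (4.4) is akin to resilience (Steinhardt et al., 2018).

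**Theorem 4.2.** *Suppose that Assumption 1 holds, the first round is sealed, and the adversary has budget $b\ge1$. Suppose that for every honest $i$,*
$$\kappa_i:=12\sqrt{b/h_i}+50\,\varepsilon\sqrt b\le1/4.$$
*With probability at least $1-p$, the softmax rule gives, for every honest $i$,*
$$|\mathcal H_i\setminus\mathcal A_i|\le|\mathcal A_i\cap\mathcal B|\le\frac{b}{(1-\kappa_i)^2}\le2b.$$

This rule uses only the upper tail of the norm in (2.1), so an upper bound on the noise level suffices. Combining either rule with Theorem 3.1 gives our main upper bound.

**Corollary 4.3.** *Suppose that Assumptions 1–4 hold, the first round is sealed, and the adversary has budget $b\ge1$. If $\phi\ge Cb$ and $r\ge Cb\Lambda$, then the softmax rule followed by (3.1) satisfies, on an event $\mathcal E$ of probability at least $1-2p$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla F(x_i^R)\|^2\big]=O\Big(\frac{\delta^2b^2}{\phi^2}\Big)+O(T^{-1/2})\quad\text{for every honest }i,$$
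*together with (3.3). If $r\ge Cb^2\Lambda$, the pairwise rule gives the same conclusion in polynomial time.*

**Removing the sealed round.** In the **open model**, nodes speak once each in a fixed public order. A Byzantine message may depend on $Y$ and on all honest messages sent earlier. Each honest node has two credentials. It announces one and uses the other privately in $\ell_i$. It applies the pairwise rule to all announcements, including its own, in speaking order. Decisions stay private until everyone has spoken.

**Theorem 4.4.** *In the open model, suppose that the honest nodes are mutually adjacent. Suppose that, given $(\theta,Y)$, their $2h$ credentials are independent $\mathcal N(\theta,\Sigma)$ vectors, and that $\theta$ given $Y$ is Gaussian with covariance $\Sigma/b$. If $\varepsilon(b+h+1)\le1/100$, then with probability at least $1-p$ every honest node admits all honest nodes and at most*
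$$b+100\,\varepsilon(b+h+1)^2$$
*Byzantine nodes.*

Eavesdropping raises the adversary's budget to $b+h$, but the honest nodes already occupy $h$ of the available places. When $\Sigma$ is known, one credential $c_i$ yields two, namely $c_i\pm Z_i$ with private $Z_i\sim\mathcal N(0,\Sigma)$ (Leiner et al., 2023). This doubles both $\Sigma$ and $b$.

## 5 LOWER BOUNDS

We now take the complete graph on $N$ nodes and credentials $\mathcal N(\theta,I_d)$, so $r=d$. A protocol may use any number of rounds and unlimited computation, and may know all parameters and the law of $\theta$.

**Theorem 5.1.** *Let $N\ge2h$ and $M=\lfloor(N-1)/(h-1)\rfloor$. For every protocol, there are scalar quadratic objectives satisfying Assumption 3 with $L=1$, an adversary with budget $b$ that respects the sealed round, and an honest node whose output $\hat x$ satisfies the following, even with exact gradients.*

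*(i) If $b\ge2$, then $|F'(\hat x)|\ge\frac\delta3\min\{1,b/h\}$ with probability at least $1/2$.*

*(ii) If $b\ge3d/\log M$, then $|F'(\hat x)|\ge\delta/2$ with probability at least $1/16$.*

Part (i) is the familiar imitation argument. In part (ii), the adversary simulates $M-1$ whole networks. The victim's credential is then a noisy codeword that must identify the real network, and the channel carries at most $d/(2b)$ nats.

Fix $L=1$, $\sigma$, and a bound $\Delta\ge\delta^2$ on $F(x^0)-F^\star$. Let $\rho^\star$ be the infimum of the values $\rho$ for which some protocol guarantees $\|\nabla F(\hat x_i)\|^2\le\rho$ with probability at least $0.95$ at each honest node. The guarantee must hold for all objectives satisfying Assumptions 2–3 and all adversaries with budget $b$ in the sealed model.

**Corollary 5.2.** *For $N\ge h^2$ and $b\ge2$,*
$$\rho^\star=\begin{cases}\Theta\big(\delta^2\min\{1,b/h\}^2\big),&b\le c\,d/\log N,\\[2pt]\Theta(\delta^2),&b\ge6d/\log N.\end{cases}$$

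When $h\gg d/\log N$, the floor rises from $o(\delta^2)$ to $\Theta(\delta^2)$ as $b$ changes by a constant factor. Beyond this threshold, an overwhelming honest majority of data no longer helps the worst honest node.

## 6 DISCUSSION AND CONCLUSION

Under our credential model, local-loss evaluation reduces any number of Byzantine identities to about as many as the adversary has data for. On complete graphs with isotropic Gaussian credentials, we have determined the resulting floor and the point where this reduction fails, both up to constants.

Several limits remain. The adversary must initially be uncertain about $\theta$, and large public datasets reduce that uncertainty. Honest credentials must share a mean and have high effective dimension. Our constants are not optimized, and we report no experiments. The lower bounds concern complete graphs and use objectives unrelated to the credentials. In the open model, we do not reach the optimal threshold or treat sparse graphs, where an adversary can relay distant honest credentials.

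We also do not know an efficient rule for $\sqrt d\ll b\ll d$. If $\theta\sim\mathcal N(0,I_d/b)$ and all forgeries are standard Gaussian, the $d$ coordinates are samples from $\mathcal N(0,I_N+b^{-1}\mathbf 1_{\mathcal H}\mathbf 1_{\mathcal H}^\top)$. Admission is then a sparse principal component problem (Berthet & Rigollet, 2013). This suggests a computational barrier, which we have not proved.

## A CONVERGENCE PROOF FOR ADMISSION SETS

We first record the standard consequence of edge expansion. Let $E_{\mathcal H}$ be the set of honest edges.

**Lemma A.1.** *Under Assumption 4, any vectors $(x_i)_{i\in\mathcal H}$ with mean $\bar x$ satisfy*
$$\sum_{\{i,j\}\in E_{\mathcal H}}\|x_i-x_j\|\ge\frac\phi2\sum_{i\in\mathcal H}\|x_i-\bar x\|.$$

*Proof.* For scalars with median $\mu$, integrate Assumption 4 over the level sets on each side of $\mu$. The left side is then at least $\phi\sum_i|x_i-\mu|$. Also $\sum_i|x_i-\bar x|\le2\sum_i|x_i-\mu|$. For vectors, apply the scalar inequality to $\langle\omega,x_i\rangle$ and average over a standard Gaussian $\omega$. ∎

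*Proof of Theorem 3.1.* Put $y_i=x_i-\bar x$, $\|y\|^2=\sum_i\|y_i\|^2$, and $n_i=g_i-\nabla f_i(x_i)$, omitting the time index. The defect bound gives
$$\lambda\sum_{j\in\mathcal A_i}\operatorname{sgn}(x_i-x_{ij})=\lambda\sum_{j\in\mathcal H_i}\operatorname{sgn}(x_i-x_j)+w_i,\qquad\|w_i\|\le\lambda q\le3\delta.$$
The vectors $w_i$ may depend on the current noise. Define
$$u_i=\nabla f_i(x_i)-\nabla F(\bar x)+\lambda\sum_{j\in\mathcal H_i}\operatorname{sgn}(x_i-x_j)+w_i.$$
Then $y^+=y-\gamma P(u+n)$, where $P$ is the orthogonal projection that subtracts the mean.

Let $\vartheta$ be the first time $\|y\|>\delta/L$. Before $\vartheta$ we have $\|\nabla f_i(x_i)-\nabla F(\bar x)\|\le2\delta$, so $\|u_i\|\le5\delta+\lambda h$. Pairing the two directions of each honest edge and using Lemma A.1 gives
$$\langle y,u\rangle\ge\Big(\frac{\lambda\phi}2-5\delta\Big)\sum_i\|y_i\|\ge\delta\|y\|\ge L\|y\|^2.$$
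Hence, before $\vartheta$,
$$\mathbb E[\|y^+\|^2\mid\text{history}]\le(1-2\gamma L)\|y\|^2+\gamma^2V.$$
Since $y^0=0$, summing up to $T\wedge\vartheta$ yields
$$\mathbb E\|y^{T\wedge\vartheta}\|^2+2\gamma L\,\mathbb E\sum_{t<T\wedge\vartheta}\|y^t\|^2\le T\gamma^2V.\tag{A.1}$$
By Markov's inequality, $\Pr(\vartheta\le T)\le T\gamma^2VL^2/\delta^2=p$. Taking $\mathcal E=\{\vartheta>T\}$ proves (3.3).

The honest sign terms cancel in the average. Thus $\bar x^+=\bar x-\gamma(\nabla F(\bar x)+e+\bar n)$, where $\|e\|\le L\|y\|+\lambda q$ and $\bar n$ is the mean of the $n_i$. Since $V\ge50\delta^2$, we have $\gamma\le1/(2L)$. Smoothness gives
$$\begin{aligned}F(\bar x^+)&\le F(\bar x)-\gamma\langle\nabla F(\bar x),\nabla F(\bar x)+e+\bar n\rangle+\frac\gamma2\|\nabla F(\bar x)+e\|^2+L\gamma^2\|\bar n\|^2\\
&=F(\bar x)-\frac\gamma2\|\nabla F(\bar x)\|^2+\frac\gamma2\|e\|^2-\gamma\langle\nabla F(\bar x),\bar n\rangle+L\gamma^2\|\bar n\|^2.\end{aligned}\tag{A.2}$$
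Sum up to $T\wedge\vartheta$, take expectations, and apply (A.1):
$$\frac1T\,\mathbb E\sum_{t<T\wedge\vartheta}\|\nabla F(\bar x^t)\|^2\le\frac{2(F(x^0)-F^\star)}{\gamma T}+2L\gamma\sigma^2+LV\gamma+2\lambda^2q^2.$$
Finally, use $\|\nabla F(x_i)\|^2\le2\|\nabla F(\bar x)\|^2+2L^2\|y\|^2$, (A.1), and $2\sigma^2\le V$. This proves (3.2). ∎

## B PODA: PROOFS

Rescale the credentials so that $v=1$. Then $\nu\Lambda=\varepsilon^2$. Write $e_{ij}=c_{ij}-\theta$. If $a$ is independent of $\xi_j$ given $(\theta,Y)$, Assumption 1 and the Chernoff bound give
$$\Pr\big(\pm\langle a,\xi_j\rangle>\sqrt2\,\varepsilon\|a\|\big)\le e^{-\Lambda}\quad\text{for each sign}.\tag{B.1}$$
We also use $\sum_{s\ge1}N^se^{-s\Lambda}\le2Ne^{-\Lambda}$.

### B.1 A BOUND ON ALL AVERAGES OF FORGERIES

**Lemma B.1.** *Suppose that $Y'$ has budget $b'$. For each honest $i$, fix a set $\mathcal T_i$ of senders whose messages to $i$ are functions of $Y'$. With probability at least $1-2N^2e^{-\Lambda}$,*
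$$\|z_U-\theta\|\ge\frac{1-3\varepsilon\sqrt{|U|}}{\sqrt{b'}}\quad\text{for all honest }i\text{ and nonempty }U\subseteq\mathcal T_i.\tag{B.2}$$

*Proof.* Apply (2.2) to $z_U$ with $t=|U|\Lambda$. Each receiver has at most $N^s$ subsets of size $s$, so a union bound finishes the proof. ∎

### B.2 PROOFS OF THEOREMS 4.1 AND 4.4

We treat both theorems together.

- For Theorem 4.1, take $Y'=Y$, $b'=b$, $\mathcal T_i=\mathcal S_i\cap\mathcal B$, and $\xi_i'=\xi_i$.
- For Theorem 4.4, let $Y'$ consist of $Y$ and the $h$ announced honest credentials. Given $Y'$, the mean $\theta$ is Gaussian with covariance $\Sigma/(b+h)$, so $b'=b+h$. Take $\mathcal T_i=\mathcal S_i\cup\{i\}$, and let $\xi_i'$ be the noise in the private credential.

Condition on $(\theta,Y)$. In both cases, $\xi_i'$ is independent of all messages scanned by $i$. Also, the noise $\xi_j$ of an honest sender is independent of all messages scanned before its own. By (2.1), (B.1), and Lemma B.1, the following hold simultaneously at all honest receivers, except with probability $(4N+4N^2+2N^3)e^{-\Lambda}\le p$:

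- (a) all honest noise vectors have norm within $3\varepsilon$ of $1$;
- (b) $|\langle e_{ij},\xi_i'\rangle|\le\sqrt2\varepsilon\|e_{ij}\|$ for every scanned $j$;
- (c) $|\langle e_{ik},\xi_j\rangle|\le\sqrt2\varepsilon\|e_{ik}\|$ whenever $j$ is honest and $k$ precedes $j$;
- (d) inequality (B.2).

Fix $i$ and expand
$$Q_{jk}=\langle e_{ij},e_{ik}\rangle-\langle e_{ij}+e_{ik},\xi_i'\rangle+\|\xi_i'\|^2-1.$$
Since $\varepsilon\le1/100$, (a) gives $|\|\xi_i'\|^2-1|\le6.1\varepsilon$. If $j$ passes the first test in (4.1), then (b) gives
$$\|e_{ij}\|^2-2\sqrt2\varepsilon\|e_{ij}\|-6.1\varepsilon\le1.2,$$
so $\|e_{ij}\|\le2$. Honest senders satisfy $\|e_{ij}\|\le2$ by (a). For any $j,k$ that are honest or admitted, it follows that
$$|Q_{jk}-\langle e_{ij},e_{ik}\rangle|\le(4\sqrt2+6.1)\varepsilon\le12\varepsilon.\tag{B.3}$$

*Honest senders are admitted.* For honest $j$, (a) and (B.3) give $Q_{jj}\le1+18.1\varepsilon$. For a previously admitted $k$, (c) and (B.3) give $Q_{jk}\le(2\sqrt2+12)\varepsilon$. Both tests in (4.1) pass.

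*Few members of $\mathcal T_i$ are admitted.* Put $\beta=b'+1$, so $\varepsilon\beta\le1/100$. Let $U$ be any set of $s$ admitted members of $\mathcal T_i$, with $1\le s\le2\beta$. Summing (4.1) and (B.3) over pairs in $U$ gives
$$\|z_U-\theta\|^2\le\frac1s+32\varepsilon.$$
Since $3\varepsilon\sqrt s<1$, (B.2) gives $\|z_U-\theta\|^2\ge(1-6\varepsilon\sqrt s)/b'$. Therefore
$$s\le b'+6\varepsilon s^{3/2}+32\varepsilon b's\le b'+81\varepsilon\beta^2<2\beta-1.\tag{B.4}$$
This excludes $s=\lfloor2\beta\rfloor$. Hence fewer than $2\beta$ members of $\mathcal T_i$ are admitted, and (B.4) applies to all of them together.

This proves Theorem 4.1. In Theorem 4.4, the count includes all $h$ honest nodes, and subtracting $h$ gives the claim. ∎

### B.3 ACCURACY OF THE SOFTMAX CENTER

Applying (2.1) with $t=|U|\Lambda$ shows that, except with probability $4Ne^{-\Lambda}$,
$$\Big\|\frac1{|U|}\sum_{j\in U}\xi_j\Big\|\le\frac1{\sqrt{|U|}}+3\varepsilon\quad\text{for all nonempty }U\subseteq\mathcal H.\tag{B.5}$$

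**Lemma B.2.** *Suppose that Assumption 1 holds and the first round is sealed. Fix an honest $i$ with $h_i\ge2$. Outside an event of probability $(2N+2)e^{-\Lambda}$, (B.5) implies*
$$\|\hat\theta-\theta\|\le\frac6{\sqrt{h_i}}+20\varepsilon.$$

*Proof.* Condition on $(\theta,Y)$, which fixes the Byzantine messages. For a distribution $\pi$ on subsets, $\mathbb E_\pi$ denotes the average over $z=z_U$ with $U\sim\pi$. For honest $j$, including the receiver, put
$$R_j(z)=\ell_j(z)-\ell_j(\theta)=\|z-\theta\|^2-2\langle z-\theta,\xi_j\rangle.$$
Since $\tau=1/(4\nu)$, every fixed $z$ satisfies
$$\mathbb E_{\xi_j}e^{-\tau R_j(z)}\le e^{-\tau\|z-\theta\|^2/2}.\tag{B.6}$$

*Step 1: some honest neighbor is predicted well.* Let $k=\lfloor h_i/2\rfloor\ge h_i/3$. Let $U^\star$ contain the first $k$ honest neighbors, and let $s$ be the last index in $U^\star$. The set $J$ of remaining honest neighbors has $|J|\ge k$. Put $z^\star=z_{U^\star}$ and $\zeta=\|z^\star-\theta\|$.

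The initial normalizer is at most $(1+1/N)^N\le e$, so $\pi_{s,s+1}(U^\star)\ge N^{-k}/e$. All Byzantine steps in (4.2) together multiply this weight by at least $(1-1/N)^{N-1}\ge1/e$. Each $j\in J$ multiplies it by at least $\rho_j/N$, where
$$\rho_j=\frac{e^{-\tau R_j(z^\star)}}{\mathbb E_{\pi_{s,j}}e^{-\tau R_j(z)}}.$$
The final weight is at most one. Thus $\prod_{j\in J}(\rho_j/N)\le e^2N^k$, and some $j\in J$ has $\rho_j\le e^2N^2$.

*Step 2: $\bar\pi$ has enough mass near $\theta$.* For $j\in J$, the distribution $\pi_{s,j}$, its candidates, and $z^\star$ are independent of $\xi_j$. Apply Markov's inequality to (B.6), and apply (B.1). Except with probability $2Ne^{-\Lambda}$, every $j\in J$ satisfies
$$\mathbb E_{\pi_{s,j}}e^{-\tau R_j(z)}\le e^\Lambda\,\mathbb E_{\pi_{s,j}}e^{-\tau\|z-\theta\|^2/2},$$
$$\tau R_j(z^\star)\le\tau(\zeta^2+2\sqrt2\varepsilon\zeta)\le2\tau\zeta^2+\Lambda/2.$$
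Use the index from Step 1, together with $\bar\pi\ge\pi_{s,j}/N^2$ and $e^2N^4\le e^{4\Lambda/3}$. We obtain
$$Z:=\mathbb E_{\bar\pi}e^{-\tau\|z-\theta\|^2/2}\ge e^{-K},\qquad K:=2\tau\zeta^2+3\Lambda.\tag{B.7}$$

*Step 3: the receiver's normalizer is large.* Define
$$\pi'(U)=\bar\pi(U)e^{-\tau\|z_U-\theta\|^2/2}/Z,\qquad \psi=\mathbb E_{\pi'}\|z-\theta\|^2.$$
Since $\mathbb E_{\pi'}e^{\tau\|z-\theta\|^2/2}=1/Z$, Jensen's inequality gives $\tau\psi/2\le K$. The vector $a=\mathbb E_{\pi'}z-\theta$ is independent of $\xi_i$ and has norm at most $\sqrt\psi$. By (B.1), except with probability $e^{-\Lambda}$,
$$2\tau\langle a,\xi_i\rangle\ge-\sqrt{2\tau\psi\Lambda}\ge-K-\Lambda.$$
Another application of Jensen's inequality gives
$$\mathbb E_{\bar\pi}e^{-\tau R_i(z)}=Z\,\mathbb E_{\pi'}e^{-\tau\|z-\theta\|^2/2+2\tau\langle z-\theta,\xi_i\rangle}\ge e^{-3K-\Lambda}.\tag{B.8}$$

*Step 4: the softmax weights concentrate.* The distribution $\bar\pi$ and its candidates are independent of $\xi_i$. By (B.6) and Markov's inequality, except with probability $e^{-\Lambda}$,
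$$\mathbb E_{\bar\pi}e^{-\tau R_i(z)+\tau\|z-\theta\|^2/2}\le e^\Lambda.$$
Divide by (B.8), and apply Jensen's inequality to the weights in (4.3). This gives $\tau\|\hat\theta-\theta\|^2/2\le3K+2\Lambda$, that is,
$$\|\hat\theta-\theta\|^2\le12\zeta^2+88\varepsilon^2.$$
By (B.5), $\zeta\le\sqrt{3/h_i}+3\varepsilon$. The claim follows because $3\sqrt{12}+\sqrt{88}<20$. ∎

### B.4 PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

*Proof of Theorem 4.2.* The hypothesis on $\kappa_i$ implies $h_i\ge2$. Work on the event where (B.5) holds, Lemma B.2 holds at every honest node, and (B.2) holds with $\mathcal T_i=\mathcal S_i\cap\mathcal B$ and $b'=b$. Its complement has probability at most $(4N^2+6N)e^{-\Lambda}\le p$.

By (B.5) and Lemma B.2, the set $\mathcal H_i$ passes (4.4). Hence $|\mathcal A_i|\ge h_i$, which gives $|\mathcal H_i\setminus\mathcal A_i|\le|\mathcal A_i\cap\mathcal B|$.

Let $U\subseteq\mathcal A_i\cap\mathcal B$ have size $s$ with $1\le s\le5b$. Combining (B.2), (4.4), and Lemma B.2 yields
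$$\frac{1-3\varepsilon\sqrt s}{\sqrt b}\le\|z_U-\theta\|\le\frac1{\sqrt s}+\frac{12}{\sqrt{h_i}}+43\varepsilon.$$
Since $3\sqrt s\le7\sqrt b$, this implies $1-\kappa_i\le\sqrt{b/s}$. Thus
$$s\le\frac b{(1-\kappa_i)^2}\le2b.$$
The value $s=\lceil4b\rceil\le5b$ is therefore impossible, so the bound applies to all of $\mathcal A_i\cap\mathcal B$. ∎

*Proof of Corollary 4.3.* Since $h_i\ge\phi$, a large enough $C$ ensures $\kappa_i\le1/4$ and $4b\le\phi/4$. Theorem 4.2 gives defect at most $4b$. If $r\ge Cb^2\Lambda$, Theorem 4.1 gives defect at most $2b+1\le3b$ for the pairwise rule. Condition on the admission round and apply Theorem 3.1. ∎

## C PROOFS OF THE LOWER BOUNDS

We use $x^0=0$ and $f_j(x)=(x-a_j)^2/2$. In each instance, all honest $a_j$ lie in $\{0,\delta\}$ or all lie in $\{0,-\delta\}$. Thus Assumption 3 holds and the initial gap is at most $\delta^2/2$. Byzantine nodes either stay silent or simulate the protocol on inputs contained in $Y$, so they respect the sealed round.

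### C.1 PROOF OF THEOREM 5.1(i)

Let $k=\min\{\lfloor b\rfloor-1,h-1\}$, so that $k/h\ge\frac13\min\{1,b/h\}$. Choose disjoint groups $G_0,G_+,G_-$ of sizes $h-k,k,k$, with $a_j$ equal to $0,\delta,-\delta$, respectively. Draw $\theta\sim\mathcal N(0,I_d)$ and give all three groups independent genuine credentials. These groups follow the protocol, and all other nodes are silent.

Consider the two instances $\mathcal H=G_0\cup G_+$ and $\mathcal H=G_0\cup G_-$. In each, the adversary holds $k$ credentials and has budget $k+1\le b$. A node in $G_0$ has the same output distribution in both instances. The two minimizers are $\pm k\delta/h$. In at least one instance, the output is at distance at least $k\delta/h$ from the minimizer with probability at least $1/2$. ∎

### C.2 PROOF OF THEOREM 5.1(ii)

Fix a node $i$ with $a_i=0$, and disjoint groups $G_1,\dots,G_M$ of $h-1$ other nodes. Note that $M\ge2$. Draw the following independently:

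- centers $\theta_1,\dots,\theta_M\sim\mathcal N(0,I_d/b)$;
- uniform signs $s_1,\dots,s_M$;
- a uniform index $J\in\{1,\dots,M\}$.

Nodes in $G_m$ have $a_j=s_m\delta$ and independent $\mathcal N(\theta_m,I_d)$ credentials. Set $\mathcal H=\{i\}\cup G_J$ and $\theta=\theta_J$, and draw $c_i\sim\mathcal N(\theta_J,I_d)$. The adversary needs only $J$, the signs, the other centers, and its own randomness. These are independent of $\theta$, so it has budget $b$.

Each Byzantine group runs the protocol but communicates only internally and with $i$. It ignores all other messages, and the remaining nodes are silent. The honest group therefore also hears only from itself and from $i$. Consequently the output $\hat x$ of node $i$ is a function of $c_i$, the centers, the signs, and independent randomness, and this function does not depend on $J$.

Let $w_m=\Pr(J=m\mid c_i,\theta_1,\dots,\theta_M)$. Then $P^\star=\mathbb E\max_mw_m$ is the best probability of guessing $J$. Comparing with the reference law $\mathcal N(0,I_d)$ bounds the mutual information:
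$$I(J;c_i\mid\theta_1,\dots,\theta_M)\le\tfrac12\mathbb E\|\theta_J\|^2=\frac d{2b}\le\frac{\log M}6.$$
Data processing gives $\operatorname{kl}(P^\star\,\|\,1/M)\le(\log M)/6$, where $\operatorname{kl}$ is binary relative entropy. On the other hand, $\operatorname{kl}(3/4\,\|\,1/M)>(\log M)/6$. For $M=2$ this follows from $0.130>0.116$. For $M\ge3$ it follows from $\operatorname{kl}(3/4\,\|\,1/M)\ge\frac34\log M-0.57$. Thus $P^\star\le3/4$.

Let $\hat s=1$ if $\hat x\ge0$, and $\hat s=-1$ otherwise. Given the variables that determine $\hat x$, the conditional mean of $s_J$ is $\sum_mw_ms_m$. The signs are independent of the weights, so
$$4\Pr(\hat s\ne s_J)=\mathbb E(\hat s-s_J)^2\ge1-\mathbb E\Big(\sum_mw_ms_m\Big)^2=1-\mathbb E\sum_mw_m^2\ge1-P^\star\ge\frac14.$$
The minimizer of $F$ is $s_J\delta(h-1)/h$. On $\{\hat s\ne s_J\}$ we therefore have $|F'(\hat x)|\ge\delta/2$. Averaging shows that some fixed $J$ and signs retain probability at least $1/16$. ∎

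### C.3 PROOF OF COROLLARY 5.2

Since $N\ge h^2$, we have $N\ge2h$ and $(N-1)/(h-1)\ge\sqrt N+1$. Hence $\log M\ge\frac12\log N$. Both lower bounds follow from Theorem 5.1, because $1/16>0.05$.

For the upper bounds, take $p=0.01$, so $\Lambda=O(\log N)$. If $b\le c\,d/\log N$ and $b\le h/(2C)$, apply Corollary 4.3 with $\phi=h/2$. Letting $T$ grow and applying Markov's inequality at level $0.03$ gives $\rho^\star=O(\delta^2b^2/h^2)$.

In all remaining cases, use self-only SGD with stepsize proportional to $T^{-1/2}$. It satisfies (A.2) with the node's own iterate in place of $\bar x$ and with $\|e\|\le\delta$. Summing and applying Markov's inequality gives $\rho^\star=O(\delta^2)$, which is the claimed order in these cases. ∎
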